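\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,mdframed,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newmdtheoremenv{theo}{Theorem}[section]
\newmdtheoremenv{coro}[theo]{Corollary}
\newmdtheoremenv{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theo]{Assumption}

\newcommand{\EE}{\mathbb E}
\newcommand{\tot}{\mathsf h}
\newcommand{\Lb}{\overline L}
\newcommand{\Err}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bf Layer-wise Locally Adaptive Federated Learning:\\ A Counterexample and a Short Corrected Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

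\begin{abstract}
Fed-LAMB and Mime-LAMB are federated learning methods in which every client normalizes its adaptive update layer by layer. The main theorem of \citet{KLL} asserts that they converge to stationarity with a linear speedup in the number of clients. We set out to simplify its proof, but \emph{the theorem is false}: on a noiseless problem with two clients and one parameter, the global model never leaves a non-stationary point. We prove a corrected theorem for the same algorithms, under the same assumptions, in about one page. The corrected bound has a non-vanishing term caused by data heterogeneity and gradient noise. Lower bounds in dimension one show that both parts of this term are necessary, up to absolute constants. Finally, convergence with linear speedup does hold if the layer-wise scaling is shared among the clients and kept monotone.
\end{abstract}

\section{Introduction}

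In Federated Learning (FL), $n$ clients and a server cooperate to solve
\begin{equation}\label{eq:opt}
\min_{\theta\in\mathbb R^p} f(\theta):=\frac1n\sum_{i=1}^n f_i(\theta),\qquad f_i(\theta)=\EE_{\xi\sim\mathcal X_i}[F_i(\theta;\xi)].
\end{equation}
The losses may be nonconvex, and the distributions $\mathcal X_i$ may differ. In each of $R$ rounds, the clients take $T$ local steps and the server averages their models.

\citet{KLL} proposed to take these local steps with the layer-wise normalized rule LAMB \citep{You}. Their main result (Theorem~4.5 and Corollary~4.6 there) gives the rate $\mathcal O(1/\sqrt{nR})$ for the mean squared gradient norm.

That result cannot be proved as stated, by a simple argument or otherwise. In dimension one, a normalized step retains only the sign of the local momentum. Two clients with opposite signs therefore cancel, however unequal their gradients are. Our positive results accordingly change either the bound or the algorithm. \textbf{Our contributions} are the following:
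\begin{itemize}
\item We disprove the theorem and its corollary, for both Fed-LAMB and Mime-LAMB. In our example the global model stalls for every choice of learning rate, momentum parameters, scaling function and number of local steps (Theorem~\ref{th:false}).

\item We prove a corrected bound for the unchanged algorithms, including momentum and client sampling (Theorem~\ref{th:main}). The proof uses one inner-product inequality and one recursion for the momentum. It needs no auxiliary iterates, no estimates of sign probabilities and no comparison of successive adaptive learning rates.

\item We show that the non-vanishing term of this bound is necessary. In particular, the original claim also fails for IID data, for every fixed momentum parameter and any number of clients (Theorem~\ref{th:lower}).

\item We recover the rate $\mathcal O(1/\sqrt{nTR})$ under full participation by sharing one more scalar per layer (Theorem~\ref{th:shared}).
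\end{itemize}

\section{Background and Related Work}

We know of no earlier correction of this theorem. The mechanisms behind our results are known from related methods, and we credit them here.

\vspace{0.1in}\noindent\textbf{Adaptive gradient methods.}
AMSGrad \citep{Reddi} keeps its second moment estimate monotone. \citet{ChenFedAMS} showed that averaging local AMSGrad iterates can diverge, because two clients with small gradients can outvote one with a large gradient. Their remedy, Fed-AMS, shares the second moment. Theorem~\ref{th:lower}(i) uses the same outvoting effect. Theorem~\ref{th:shared} applies their remedy to the layer-wise scaling, and its bound parallels theirs. In its proof we treat momentum by summation by parts, in the manner of \citet{Alacaoglu}.

\vspace{0.1in}\noindent\textbf{Normalized and layer-wise updates.}
The analysis of LAMB by \citet{You} uses large batches. With small batches, skewed noise can defeat sign and normalized updates \citep{KarimireddyEF,CM}. \citet{CM} showed that a momentum parameter tending to one restores convergence. Our proof of Theorem~\ref{th:main} adapts their argument, a descent inequality followed by a momentum tracking estimate, to preconditioning, local steps and client sampling. \citet{Tao} give finite-horizon lower bounds for signSGD with any fixed learning rate and momentum. Theorem~\ref{th:lower} concerns instead the error that persists on one fixed problem as the horizon grows.

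\vspace{0.1in}\noindent\textbf{Federated learning.}
\citet{ChenMedian} showed that sign-based and median-based aggregation can fail on heterogeneous data. The closest precedent of Theorem~\ref{th:false} is Theorem~1 of \citet{Takezawa}, in which local Muon with one local step stays at its initial point. In dimension one, with $T=1$ and constant scaling, that method coincides with Fed-LAMB, so the stalling phenomenon is not new. \citet{Takezawa} remove the bias with control variates, while \citet{Charles} apply LAMB at the server.

\section{Layer-wise Adaptive Federated Learning}

\noindent\textbf{Notations.}
A vector $\theta\in\mathbb R^p$ is split into $\tot$ layers $\theta^1,\dots,\theta^\tot$. Norms are Euclidean. Powers, quotients, maxima and inequalities of vectors are taken coordinate-wise. The indices $r,i,t$ refer to the round, the client and the local step.

Algorithm~\ref{alg} recalls the methods of \citet{KLL} without weight decay, which is the setting of their theorem. We put $u^\ell=0$ if $\psi^\ell=0$, and an inactive client keeps its momentum. All our counterexamples use full participation.

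\begin{algorithm}[h]
\caption{Fed-LAMB and Mime-LAMB \citep{KLL}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input}: $\bar\theta_0$; $0<\beta_1,\beta_2<1$; $\alpha,\epsilon>0$; scaling function $\phi$. Set $\hat v_0=\epsilon$ and all momenta to $0$.
\For{$r=1,2,\dots$}
\State Draw a uniform set $D^r$ of $S$ clients, independently of all other draws
\For{$i\in D^r$ in parallel}
\State $\theta^0_{r,i}=\bar\theta_{r-1}$, and $m^0_{r,i}$ is the last momentum of client $i$
\For{$t=1,\dots,T$}
\State Compute a stochastic gradient $g^t_{r,i}$ of $f_i$ at $\theta^{t-1}_{r,i}$ from a fresh independent sample
\State $m^t_{r,i}=\beta_1m^{t-1}_{r,i}+(1-\beta_1)g^t_{r,i}$ and $\psi^t_{r,i}=m^t_{r,i}/\sqrt{\hat v_{r-1}}$
\State $u^{\ell,t}_{r,i}=\phi(\|\theta^{\ell,t-1}_{r,i}\|)\,\psi^{\ell,t}_{r,i}/\|\psi^{\ell,t}_{r,i}\|$ for each layer $\ell$ \label{line:u}
\State $\theta^t_{r,i}=\theta^{t-1}_{r,i}-\alpha u^t_{r,i}$
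\EndFor
\EndFor
\State $\bar\theta_r=\frac1S\sum_{i\in D^r}\theta^T_{r,i}$ and $\hat v_r=\max(\hat v_{r-1},v_r)$
\EndFor
\end{algorithmic}
\end{algorithm}

The two methods differ only in $v_r$. In Fed-LAMB, each active client forms a $\beta_2$-moving average of its squared stochastic gradients, started at $\hat v_{r-1}$, and $v_r$ is the mean of the results. In Mime-LAMB, $v_0=0$ and $v_r=\beta_2v_{r-1}+(1-\beta_2)\big(\frac1S\sum_{i\in D^r}\nabla f_i(\bar\theta_{r-1})\big)^2$. Both rules take convex combinations. Hence, if all gradients have norm at most $M$, induction gives
\begin{equation}\label{eq:v}
\epsilon\le\hat v_{r-1}\le\hat v_r\le V:=\max(\epsilon,M^2).
\end{equation}
We use no other estimate on $\hat v_r$, so every result below covers both methods.

\section{Theoretical Analysis}

Table~\ref{tab} lists the quantities that appear in the statements.

\begin{table}[h]
\centering
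\renewcommand{\arraystretch}{1.25}
\begin{tabular}{rcll}
\toprule
$\Err_R$&$:=$&$\frac1R\sum_{r=1}^R\EE\|\nabla f(\bar\theta_r)/\hat v_r^{1/4}\|^2$& convergence criterion\\
$\triangle$&$:=$&$\EE f(\bar\theta_1)-\inf f$& initial gap\\
$a$&$:=$&$\phi_m(\epsilon/V)^{1/4}$& alignment of an update with the momentum\\
$b$&$:=$&$\phi_M\sqrt\tot$& bound on the length of an update\\
$c$&$:=$&$\beta_1/(1-\beta_1)$& memory of the momentum\\
$\nu$&$:=$&$n/S$& inverse participation rate\\
\bottomrule
\end{tabular}
\caption{Quantities used in the analysis.}\label{tab}
\end{table}

We work under the four assumptions of \citet{KLL}, with $f$ bounded below.

\begin{assumption}[Smoothness]\label{as:1}
Each $\nabla f_i$ is $\Lb$-Lipschitz.
\end{assumption}
\begin{assumption}[Unbiased and bounded gradient]\label{as:2}
A stochastic gradient $g$ of $f_i$ at $\theta$ satisfies $\EE g=\nabla f_i(\theta)$ and $\|g\|\le M$.
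\end{assumption}
\begin{assumption}[Bounded variance]\label{as:3}
Each coordinate of $g$ has variance at most $\sigma^2$, and $\frac1n\sum_i\|\nabla f_i(\theta)-\nabla f(\theta)\|^2\le G^2$.
\end{assumption}
\begin{assumption}[Scaling]\label{as:4}
$0<\phi_m\le\phi\le\phi_M$.
\end{assumption}

The original smoothness assumption has one Lipschitz constant $L_\ell$ per layer. Summing over the layers gives Assumption~\ref{as:1} with $\Lb=\sum_\ell L_\ell$. The original variance bounds are strict, and our counterexamples satisfy the strict form as well.

Under these assumptions, Theorem~4.5 of \citet{KLL} claims that for every constant $\alpha$ and every $R$,
\begin{align}
\Err_R\le{}&\sqrt{\frac{M^2p}{n}}\frac{\triangle}{\tot\alpha R}+\frac{\phi_M\sigma^2}{Rn}\sqrt{\frac{1-\beta_2}{M^2p}}
+4\alpha\Big[\frac{M^2}{\sqrt\epsilon}+\phi_M^2\sqrt{M^2+p\sigma^2}+\frac{\phi_M\tot\sigma^2}{\sqrt n}\Big]\notag\\
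&+\frac{4\alpha^2\Lb M^2(T-1)^2(\phi_M^2+G^2)(1-\beta_2)p}{\sqrt\epsilon}.\label{eq:claim}
\end{align}
For $\alpha=R^{-1/2}$, the right side tends to zero as $R\to\infty$. The left side need not. All proofs are in Appendix~\ref{app}.

\begin{theo}\label{th:false}
Let $p=\tot=1$, let $S=n$ be even, and let $\bar\theta_0=0$. Give half of the clients the loss $\frac13(\sin\theta+2\theta)$ and the others $\frac13(\sin\theta-2\theta)$, with exact gradients. Assumptions~\ref{as:1}--\ref{as:3} hold with $\Lb=M=\sigma=G=1$. For all $\alpha,T,\beta_1,\beta_2,\epsilon$, every $\phi$ satisfying Assumption~\ref{as:4}, and all $r,R$,
\[
\bar\theta_r=0,\qquad f'(\bar\theta_r)=\frac13,\qquad \Err_R\ge\frac1{9\max(1,\sqrt\epsilon)}.
\]
Thus \eqref{eq:claim} is false, even after multiplying its right side by any factor independent of $\alpha$ and $R$. Corollary~4.6 of \citet{KLL} is false as well.
\end{theo}

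For instance, take $n=2$, $T=\epsilon=1$, $\phi\equiv1$, $\alpha=10^{-3}$ and $R=10^6$. Then $\Err_R=1/9$, while the right side of \eqref{eq:claim} is below $0.013$. The following bound holds in place of \eqref{eq:claim}.

\begin{theo}\label{th:main}
Under Assumptions~\ref{as:1}--\ref{as:4}, for every $\alpha>0$ and $R,T\ge1$, Algorithm~\ref{alg} satisfies
\begin{align}
\frac{a\sqrt\epsilon}{M}\,\Err_R\le\frac aR\sum_{r=1}^R\EE\|\nabla f(\bar\theta_r)\|
\le{}&\frac{\triangle}{\alpha TR}+\frac{2\nu bcM}{TR}+\alpha\Lb b^2\Big(\frac{5T}2+8\nu c\Big)\notag\\
&+2b\Big(G+\sigma\sqrt{p(1-\beta_1)}\Big).\label{eq:main}
\end{align}
\end{theo}

Substituting two choices of parameters gives the following rates.

\begin{coro}\label{coro}
In Theorem~\ref{th:main}, treat all parameters except $R,\alpha,\beta_1,G,\sigma$ as constants.
\begin{enumerate}
\item[(i)] If $\beta_1$ is fixed and $\alpha=R^{-1/2}$, then $\Err_R=\mathcal O(R^{-1/2}+G+\sigma)$.
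\item[(ii)] If $G=0$, $1-\beta_1=R^{-1/2}$ and $\alpha=R^{-3/4}$, then $\frac1R\sum_{r=1}^R\EE\|\nabla f(\bar\theta_r)\|=\mathcal O((1+\sigma)R^{-1/4})$.
\end{enumerate}
\end{coro}

Neither part of the last term in \eqref{eq:main} can be removed.

\begin{theo}\label{th:lower}
Let $p=\tot=1$, $\phi\equiv1$ and $S=n$. Fix $M>0$ and $\beta_1\in(0,1)$. Consider either case:
\begin{enumerate}
\item[(i)] exact gradients, $n$ divisible by $4$, $0<G\le M/3$, and $\gamma:=G/4$;
\item[(ii)] IID clients, any $n$, $0<\sigma\le M\sqrt{1-\beta_1}/22$, and $\gamma:=\sigma\sqrt{1-\beta_1}/24$.
\end{enumerate}
There is a problem of that kind, satisfying Assumptions~\ref{as:1}--\ref{as:4}, such that for all $\alpha,T,R$,
\[
\frac1R\sum_{r=1}^R\EE|f'(\bar\theta_r)|^2\ge\frac{\gamma M}{12}-C\Big(\alpha T+\frac1{\alpha TR}\Big).
\]
The function $f$ is periodic, and $f$, $\Lb$ and $C$ depend only on $\gamma$ and $M$.
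\end{theo}

To compare the two bounds, take $\epsilon=M^2$, so that $\hat v_r=M^2$ and $a=b=1$. Let $\alpha T\to0$ and $\alpha TR\to\infty$. Every limit point of $\Err_R$ then lies in $[\frac1{48},2]\cdot G$ in case (i), and in $[\frac1{288},2]\cdot\sigma\sqrt{1-\beta_1}$ in case (ii). We do not claim that the dependence of \eqref{eq:main} on the other parameters is optimal.

\vspace{0.1in}\noindent\textbf{Fed-LAMB bound in \citet{KLL}:}
In Appendix~B.2 of that paper, a term $B_2$ measures the distance between gradients and their normalized versions. The bound on $\EE[B_2]$ contains $nM^2/\sqrt\epsilon+n\phi_M^2\sqrt{M^2+p\sigma^2}$, which does not depend on $\alpha$. In the subsequent displays, both summands acquire an extra factor $\alpha$ without justification. This is how the normalization bias disappears from \eqref{eq:claim}.

The factor $1/\sqrt n$ in the first term of \eqref{eq:claim} fails even without noise or heterogeneity. Take $f_i=\sin$ for all $i$, exact gradients, $\bar\theta_0=0$, $\phi\equiv1$ and $R=T=\epsilon=1$. Then $\Err_1=\cos^2\alpha$ for every $n$. The right side of \eqref{eq:claim} tends to zero when first $n\to\infty$ and then $\alpha\to0$.

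\vspace{0.1in}\noindent\textbf{Single-machine bounds in \citet{You} and \citet{CM}:}
Corollary~\ref{coro}(i) gives the claimed order $R^{-1/2}$ when $G+\sigma=\mathcal O(R^{-1/2})$. This holds for IID data and batches of size proportional to $R$, the regime in which LAMB was analyzed. Corollary~\ref{coro}(ii) has the order in $R$ known for normalized SGD with momentum. Neither gives a speedup in $n$.

\vspace{0.1in}\noindent\textbf{Extension: shared layer-wise scaling.}
Algorithm~\ref{alg} shares $\hat v$, but leaves the ratio $\phi(\|\theta^\ell\|)/\|\psi^\ell\|$ to each client. We can treat this ratio like $\hat v$. Let $S=n$, choose $\tau_0^\ell=\tau_0>0$, and replace Line~\ref{line:u} by
\begin{equation}\label{eq:shared}
u^{\ell,t}_{r,i}=\tau^\ell_{r-1}\psi^{\ell,t}_{r,i},\qquad\text{where the server sets}\quad
\tau^\ell_r=\min\bigg(\tau^\ell_{r-1},\ \frac{\phi(\|\bar\theta^\ell_r\|)}{\frac1n\sum_i\|\psi^{\ell,T}_{r,i}\|}\bigg).
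\end{equation}
A zero denominator leaves $\tau^\ell$ unchanged. Each message carries $\tot$ more scalars. Since $\|\psi\|\le M/\sqrt\epsilon$, we have $\tau_r^\ell\ge\tau_m:=\min(\tau_0,\phi_m\sqrt\epsilon/M)$. Put $A=\tau_m/\sqrt V$, $B=\tau_0/\sqrt\epsilon$ and $\triangle_0=f(\bar\theta_0)-\inf f$.

\begin{theo}\label{th:shared}
Under Assumptions~\ref{as:1}--\ref{as:4}, if $(1+2c)\alpha\Lb B^2\le A$, the variant \eqref{eq:shared} satisfies
\[
\tau_m\Err_R\le\frac{8\triangle_0}{\alpha TR}+\frac{8cpBM^2}{TR}+\frac{4(1+2c)\alpha\Lb B^2p\sigma^2}{n}+8\alpha^2\Lb^2B^3M^2(T-1)^2.
\]
\end{theo}

With $\alpha=\sqrt{n/(pTR)}$ and $R$ large, this gives $\Err_R=\mathcal O\big(\sqrt{p/(nTR)}+p/(TR)+nT/(pR)\big)$, whatever $G$ is. This is a linear speedup for the modified algorithm. It does not include the factor $\tot^{-1/2}$ claimed in the leading term of the original corollary.

\section{Conclusion}

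The convergence theorem for Fed-LAMB and Mime-LAMB does not hold, because normalizing before averaging introduces a bias. A short argument bounds the resulting error by a multiple of $G+\sigma\sqrt{p(1-\beta_1)}$. In dimension one this order is attained, and adding clients does not reduce it. Sharing a monotone layer-wise scaling removes the bias. We have not tested that variant empirically, and our worst-case results do not contradict the experiments of \citet{KLL}.

\appendix

\section{Theoretical Analysis}\label{app}

\subsection{Intermediary Lemma}

\begin{lem}\label{lem}
At any local step of Algorithm~\ref{alg}, the momentum $m$ and the update $u$ satisfy
\[
\|u\|\le b\qquad\text{and}\qquad\ip zu\ge a\|z\|-2b\|m-z\|\quad\text{for all }z\in\mathbb R^p.
\]
\end{lem}

\begin{proof}
Each layer of $u$ has norm at most $\phi_M$, so $\|u\|\le b$. Let $s=\ip{m^\ell}{\psi^\ell}\ge0$. By \eqref{eq:v}, $\|\psi^\ell\|^2\le s/\sqrt\epsilon$ and $\|m^\ell\|^2\le s\sqrt V$. Hence $s\ge(\epsilon/V)^{1/4}\|m^\ell\|\|\psi^\ell\|$, and so $\ip{m^\ell}{u^\ell}\ge a\|m^\ell\|$. Summing over the layers gives $\ip mu\ge a\|m\|$. Therefore
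\[
\ip zu\ge a\|m\|-b\|m-z\|\ge a\|z\|-(a+b)\|m-z\|,
\]
and $a\le b$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:false}}

\begin{proof}
Here $f=\frac13\sin$, $|f_i'|\le1$, $|f_i''|\le\frac13$ and $|f_i'-f'|=\frac23$, so the assumptions hold. The clients of the first half have $f_i'\ge\frac13$ everywhere, so their momenta are positive at every step. Likewise, the momenta of the other clients are negative. The local step is thus $\theta\mapsto\theta-\alpha\phi(|\theta|)$ in the first half and $\theta\mapsto\theta+\alpha\phi(|\theta|)$ in the second. Started at $0$, these two trajectories are mirror images and average to $0$. By induction, $\bar\theta_r=0$ for all $r$. Hence $f'(\bar\theta_r)=\triangle=\frac13$, and \eqref{eq:v} gives the bound on $\Err_R$. With $\alpha=R^{-1/2}$, both claimed upper bounds tend to zero as $R\to\infty$, so both fail.
\end{proof}

If bounded local losses are desired, use $\sin\theta$ and $-\frac13\sin\theta$ instead. When $\alpha T\phi_M\le1$, the iterates stay in $[-1,1]$, where the derivatives have the same signs as above.

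\subsection{Proof of Theorem~\ref{th:main}}

\begin{proof}
The first inequality follows from $\|\nabla f\|\le M$ and $\hat v_r\ge\epsilon$. For the second, run the algorithm for $R+1$ rounds and write
\[
\Av X:=\EE\Big[\frac1{RST}\sum_{r=2}^{R+1}\sum_{i\in D^r}\sum_{t=1}^TX^t_{r,i}\Big].
\]

\emph{Descent.} The increment $\bar\theta_r-\bar\theta_{r-1}=-\frac\alpha S\sum_{i\in D^r}\sum_tu^t_{r,i}$ has norm at most $\alpha bT$. By smoothness,
\[
f(\bar\theta_r)\le f(\bar\theta_{r-1})-\frac\alpha S\sum_{i\in D^r}\sum_{t=1}^T\ip{\nabla f(\bar\theta_{r-1})}{u^t_{r,i}}+\frac{\Lb(\alpha bT)^2}2.
\]
Apply Lemma~\ref{lem} with $z=\nabla f(\bar\theta_{r-1})$, sum over $r=2,\dots,R+1$, and take expectations:
\begin{equation}\label{eq:descent}
\frac aR\sum_{r=1}^R\EE\|\nabla f(\bar\theta_r)\|\le\frac\triangle{\alpha TR}+\frac{\alpha\Lb b^2T}2+2b\Av\|m^t_{r,i}-\nabla f(\bar\theta_{r-1})\|.
\end{equation}
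Since $D^r$ is uniform and independent of $\bar\theta_{r-1}$, we have $\Av\|\nabla f_i(\bar\theta_{r-1})-\nabla f(\bar\theta_{r-1})\|\le G$. Also $\|\theta^{t-1}_{r,i}-\bar\theta_{r-1}\|\le\alpha bT$. Thus
\begin{equation}\label{eq:split}
\Av\|m^t_{r,i}-\nabla f(\bar\theta_{r-1})\|\le G+\alpha\Lb bT+\Av\|m^t_{r,i}-\nabla f_i(\theta^{t-1}_{r,i})\|.
\end{equation}

\emph{Tracking.} Condition on all the sets $D^r$ and fix a client $i$. Number its steps in rounds $1,\dots,R+1$ consecutively by $k=1,2,\dots$. Let $y_k$ be the exact gradient of $f_i$ at its $k$-th query point, and let $y_0=0$. The momentum recursion gives $m_k-y_k=\zeta_k+e_k$, where $\zeta_0=e_0=0$ and
\[
\zeta_k=\beta_1\zeta_{k-1}+(1-\beta_1)(g_k-y_k),\qquad e_k=\beta_1(e_{k-1}+y_{k-1}-y_k).
\]
The vectors $g_k-y_k$ are martingale differences, so
\[
\EE\|\zeta_k\|^2\le\frac{(1-\beta_1)^2p\sigma^2}{1-\beta_1^2}\le(1-\beta_1)p\sigma^2.
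\]
The query points lie, in order, on the following path. In each round $r\le R$, start at $\bar\theta_{r-1}$, follow the local iterates and retrace them if the client is active, and then move to $\bar\theta_r$. In round $R+1$, only follow the local iterates. This path has length at most $(3R+1)\alpha bT\le4\alpha bTR$. Taking norms in the recursion for $e_k$ and summing, we get
\[
\sum_k\|e_k\|\le c\sum_k\|y_k-y_{k-1}\|\le c\,(M+4\alpha\Lb bTR).
\]
Adding the contributions of the $n$ clients gives
\begin{equation}\label{eq:track}
\Av\|m^t_{r,i}-\nabla f_i(\theta^{t-1}_{r,i})\|\le\sigma\sqrt{p(1-\beta_1)}+\nu c\Big(\frac M{TR}+4\alpha\Lb b\Big).
\end{equation}
Substituting \eqref{eq:split} and \eqref{eq:track} into \eqref{eq:descent} yields \eqref{eq:main}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}

\begin{proof}
We make the global model drift to the right across a periodic loss.

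\emph{The loss.} In both cases $4\gamma\le M$, so $\rho:=M/(M+4\gamma)\in[\frac12,1)$. Let $f(\theta)=-2\gamma\sum_{j\ge1}\rho^j\sin(j\theta)/j$. This function is smooth and periodic, and
\[
f'(\theta)=-2\gamma\sum_{j\ge1}\rho^j\cos(j\theta)=\gamma\Big(1-\frac{1-\rho^2}{1-2\rho\cos\theta+\rho^2}\Big).
\]
Hence $f'\le\gamma$ and $|f'|\le2\gamma\rho/(1-\rho)=M/2$. By Parseval's identity, the mean of $(f')^2$ over a period is
\[
\omega=\frac{2\gamma^2\rho^2}{1-\rho^2}=\frac{\gamma M}2\cdot\frac\rho{1+\rho}\ge\frac{\gamma M}6.
\]

\emph{The drift.} The sample losses will be $f(\theta)+\eta\theta$ with $|\eta|\le M/2$, so that $|g|\le M$. Every local step equals $-\alpha\operatorname{sign}(m)$. We choose $\eta$ so that
\begin{equation}\label{eq:drift}
\EE[\bar\theta_{r+1}-\bar\theta_r]\ge\alpha T/2\qquad\text{for all }r.
\end{equation}

In case (i), set $\eta=-2\gamma$ for three quarters of the clients and $\eta=6\gamma\le M/2$ for the rest. Across the clients, $\eta$ has mean $0$ and mean square $12\gamma^2<G^2$. The first group has negative gradients everywhere, so all its steps equal $+\alpha$. The other steps are at least $-\alpha$, and \eqref{eq:drift} follows.

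In case (ii), let $q=(1-\beta_1)/128$ and $\eta=2\gamma(\xi/q-1)$, with a fresh $\xi\sim\mathrm{Bernoulli}(q)$ at each query. Then $\EE\eta=0$, $\EE\eta^2\le4\gamma^2/q=\frac89\sigma^2$ and $|\eta|\le2\gamma/q\le M/2$. At the $k$-th step of a client, put
\[
Z=\sum_{j=0}^{k-1}\beta_1^j\xi_{k-j},\qquad\mu=q\sum_{j=0}^{k-1}\beta_1^j\le\frac1{128}.
\]
Since $f'\le\gamma$, we have $g\le\gamma(2\xi/q-1)$ at every query point. Thus $m_k\le(1-\beta_1)(\gamma/q)(2Z-\mu)$. Subadditivity of the square root and $\beta_1^{j/2}\le\beta_1^{\lfloor j/2\rfloor}$ give $\EE\sqrt Z\le q\sum_{j<k}\beta_1^{j/2}\le2\mu$. By Markov's inequality,
\[
\mathbb P(m_k\ge0)\le\mathbb P(Z\ge\mu/2)\le\frac{2\mu}{\sqrt{\mu/2}}=\sqrt{8\mu}\le\frac14.
\]
Each local step therefore has mean at least $\alpha/2$, which gives \eqref{eq:drift}.

\emph{From drift to gradients.} Let $\Phi(\theta)=\int_0^\theta f'(s)^2\,ds$. The functions $\Phi(\theta)-\omega\theta$ and $\Phi''(\theta)$ are continuous and periodic. Choose $C$ so that both are at most $C/2$ in absolute value. Since $|\bar\theta_{r+1}-\bar\theta_r|\le\alpha T$, Taylor's formula gives
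\[
\Phi(\bar\theta_{r+1})-\Phi(\bar\theta_r)\le\alpha T f'(\bar\theta_r)^2+C\alpha^2T^2.
\]
Sum over $r=1,\dots,R$ and take expectations. By \eqref{eq:drift}, the left side is then at least $\omega\alpha TR/2-C$. Dividing by $\alpha TR$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th:shared}}

\begin{proof}
Number the steps of rounds $1,\dots,R+1$ by $k=1,\dots,K$, where $K=T(R+1)$. Let $x_{k,i}$ be the query point of client $i$. Let $x_k$, $\bar g_k$, $\bar m_k$ and $d_k$ be the averages over the clients of the query points, stochastic gradients, momenta and exact gradients $\nabla f_i(x_{k,i})$. For a step $k$ of round $r$, let $P_k$ be the diagonal matrix with entries $\tau^\ell_{r-1}/\sqrt{\hat v^\ell_{r-1}}$ in layer $\ell$. Define $x_{K+1}$ and $P_{K+1}$ from the start of the next round. Then $P_k$ is determined before step $k$, and
\[
AI\preceq P_{k+1}\preceq P_k\preceq BI,\qquad x_{k+1}=x_k-\alpha P_k\bar m_k,\qquad\bar g_k=\bar m_k+c(\bar m_k-\bar m_{k-1}).
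\]
Put $w_k=P_k\nabla f(x_k)$. All sums over $k$ run from $1$ to $K$. Smoothness gives
\[
\sum_k\ip{w_k}{\bar m_k}\le\frac{\triangle_0}\alpha+\frac{\alpha\Lb B^2}2\sum_k\|\bar m_k\|^2.
\]
Next, $w_k-w_{k+1}=(P_k-P_{k+1})\nabla f(x_k)+P_{k+1}(\nabla f(x_k)-\nabla f(x_{k+1}))$. Summation by parts, with $\bar m_0=0$ and $\|\bar m_k\|\le M$, gives
\begin{align*}
\sum_k\ip{w_k}{\bar m_k-\bar m_{k-1}}&=\ip{w_{K+1}}{\bar m_K}+\sum_k\ip{w_k-w_{k+1}}{\bar m_k}\\
&\le M^2\Big(\tr P_{K+1}+\sum_k\tr(P_k-P_{k+1})\Big)+\alpha\Lb B^2\sum_k\|\bar m_k\|^2.
\end{align*}
The traces add up to $\tr P_1=pB$. By convexity, $\sum_k\|\bar m_k\|^2\le\sum_k\|\bar g_k\|^2$. Writing $\kappa=(1+2c)\alpha\Lb B^2\le A$, we obtain
\begin{equation}\label{eq:parts}
2\sum_k\ip{w_k}{\bar g_k}\le\frac{2\triangle_0}\alpha+2cpBM^2+\kappa\sum_k\|\bar g_k\|^2.
\end{equation}

Let $\delta=\alpha BM(T-1)$. In round $r$, all the points $x_{k,i}$ lie within distance $\delta$ of $\bar\theta_{r-1}$. Hence $\|x_k-\bar\theta_{r-1}\|\le\delta$ and $\frac1n\sum_i\|x_{k,i}-x_k\|^2\le\delta^2$, so $\|d_k-\nabla f(x_k)\|\le\Lb\delta$. Write $\|z\|_k^2=\ip z{P_kz}$. Unbiasedness and polarization give
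\[
2\,\EE\ip{w_k}{\bar g_k}=2\,\EE\ip{w_k}{d_k}\ge\EE\|\nabla f(x_k)\|_k^2+A\,\EE\|d_k\|^2-B\Lb^2\delta^2.
\]
The clients draw independent samples, so $\EE\|\bar g_k\|^2\le\EE\|d_k\|^2+p\sigma^2/n$. Since $\kappa\le A$, the terms in $d_k$ can be dropped from \eqref{eq:parts}, leaving
\[
\frac1K\sum_k\EE\|\nabla f(x_k)\|_k^2\le\frac{2\triangle_0}{\alpha K}+\frac{2cpBM^2}K+\frac{\kappa p\sigma^2}n+B\Lb^2\delta^2.
\]
Finally, for each step $k$ of round $r$,
\[
\tau_m\big\|\nabla f(\bar\theta_{r-1})/\hat v_{r-1}^{1/4}\big\|^2\le\|\nabla f(\bar\theta_{r-1})\|_k^2\le2\|\nabla f(x_k)\|_k^2+2B\Lb^2\delta^2.
\]
The expected average of the left side over $k$ is at least $\tau_m\frac R{R+1}\Err_R\ge\tau_m\Err_R/2$. Combining the last two displays and using $K\ge TR$ proves the theorem.
\end{proof}

\end{document}
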